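# Generalized Trees with Controlled Cells: A Bounding-Box Proof of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression forests and the Level Set Forecaster estimate a conditional distribution function by averaging over the cells of a data-dependent partition. Hasson, Wang, Januschowski and Gasthaus give a consistency theorem for such estimators. Its central hypotheses are that the average within-cell variance of the target tends to 0, and that the number of cells $t_n$ and the subsample size $a_n$ satisfy $t_n\ln(a_n)/a_n\to0$ in probability. For axis-parallel cells, we prove the theorem in about a page, with Hoeffding's inequality as the only imported result and with no assumption on the distribution. The key step is to shrink each cell to the bounding box of its sample points. Short supplements treat cells of any shape that satisfy either the partition count used in the original proof or, for features with a density, a uniform interior-ball condition. An example shows that some restriction on the cells is necessary.

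## 1 Introduction

A partition of the feature space yields a probabilistic forecast: at a query point, report the empirical distribution of the responses in its cell. Quantile regression forests [11] obtain their partitions from trees, and the Level Set Forecaster [7] obtains its partition from the values of a point forecaster. These estimators are hard to analyze because the same responses both choose the cells and are averaged in them.

The main theorem of [7] (Theorem 4 there) gives mean square consistency for such *generalized trees*. Its proof passes through a general theorem on least squares estimates, a sequence of truncation levels, an argument by contradiction for the approximation error, and three results from [6] on uniform deviations and covering numbers.

Our proof has three steps. The approximation error is *equal* to the within-cell variance. The estimation error is at most twice the amount by which the empirical mass of one data-dependent set exceeds its true mass. Finally, shrinking a box to the bounding box of its sample points can only increase this excess, and a bounding box is specified by a few sample indices. A union bound over those indices completes the argument.

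Our contributions are as follows.

- For axis-parallel cells, we give a proof with no symmetrization, covering numbers or Vapnik–Chervonenkis (VC) theory. It yields an explicit bound and needs no continuity or density assumption (Appendix A.1).
- We extend the proof to every algorithm obeying the partition count used in [7], and to cells with a uniform interior-ball property when the features have a density (Appendix A.2).
- We show that the conclusion can fail for unrestricted cells, even if there are only two of them (Proposition 2).

## 2 Setting and Assumptions

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be IID in $\mathbb R^d\times\mathbb R$ with law $\nu$, and let $\mu$ be the law of $X$. An independent random variable $\theta$ holds the randomness of the algorithm. In particular, it selects a set $\mathcal I_n\subseteq\{1,\dots,n\}$ of deterministic size $a_n$.

From $\theta$ and the $n$ training pairs, the algorithm measurably produces a partition of $\mathbb R^d$ into a finite, possibly random, number $t_n$ of Borel cells. Write $R_{x,n}$ for the cell containing $x$. For $y\in\mathbb R$, the generalized tree estimates $F_y(x):=P(Y\le y\mid X=x)$ by

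$$\hat\eta_1(x):=\frac{\sum_{i\in\mathcal I_n}I_{X_i\in R_{x,n}}\,I_{Y_i\le y}}{\sum_{i\in\mathcal I_n}I_{X_i\in R_{x,n}}}.$$

On a cell with no subsample point, $\hat\eta_1$ may be any constant in $[0,1]$.

Given the training data, $\theta$ and $X$, draw $X'$ from $\mu$ conditioned on $R_{X,n}$. Define the mean square error and the within-cell variance by

$$e_n(y):=\mathbb E\big(|\hat\eta_1(X)-F_y(X)|^2\big),\qquad v_n(y):=\mathbb E\big(V(F_y(X')\mid X,\theta,\text{training data})\big).$$

In [7] the latter is written $\mathbb E(V(P(Y'\le y\mid X')\mid X))$. Conditioning on $X$ alone could only increase it, so our results cover that reading of the hypothesis $v_n\to0$ as well.

A *box* is a product of intervals, each of which may be open, closed, half-open or unbounded.

**Assumption 2.1.**

1. *Number of cells.* We have $a_n\ge2$ and $t_n\ln(a_n)/a_n\to0$ in probability. (This forces $a_n\to\infty$.)
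2. *Shape of the cells.* At least one of the following holds.
   - (a) Every cell is a box.
   - (b) There is a constant $C\ge0$ such that, for all $n$ and $k$, the possible outputs with at most $k$ cells induce at most $a_n^{Ck}$ partitions on any set of at most $a_n$ points.
   - (c) $X$ has a density, and there are constants $c,\varepsilon_0>0$ such that, for all $n$ and $0<\varepsilon\le\varepsilon_0$, the set $B_\varepsilon(X)\cap R_{X,n}$ almost surely contains a ball of radius $c\varepsilon$. Here $B_\varepsilon(X)$ is the Euclidean ball around $X$.

Our formulation follows the hypotheses and conclusion used in the proof in [7, Appendix B.2], rather than the wording of the statement in the main text of [7]. All comparisons below refer to that proof.

That proof bounds the number of induced partitions by $(da_n)^{t_n}$, which is the source of the term $t_n\ln(da_n)$ in its exponent. This count comes from [13], where it is derived for axis-parallel trees, and those trees satisfy 2a. Condition 2b admits *every* algorithm for which the count is valid: take $C=1+\log_2d$. The proof in [7] also invokes an interior-ball property. Condition 2c lets a uniform version of that property replace the count.

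## 3 Main Theorem

**Theorem 1 (Main Theorem).** *Under Assumption 2.1, we have $e_n(y)\ge v_n(y)$ for all $y$, and*

$$\lim_{n\to\infty}\ \sup_{y\in\mathbb R}\,\big(e_n(y)-v_n(y)\big)=0.$$

*In particular, $e_n(y)\to0$ if and only if $v_n(y)\to0$, both for fixed $y$ and uniformly in $y$. Under condition 2a, for $a_n\ge3$ and every $y$,*

$$e_n(y)-v_n(y)\le\frac1{a_n}+\mathbb E\min\left\{1,\ 8\sqrt{\frac{(d+1)\,t_n\ln(a_n)}{a_n}}\right\}.\tag{1}$$

Under 2a or 2b, nothing is assumed about $\nu$. Thus Assumptions 1a and 1b of [7] and the ball property are not needed in these cases. By convexity of the square, consistency also passes from a tree to any average of identically distributed trees.

The next result explains why part 2 of Assumption 2.1 is present.

**Proposition 2.** *Let $X$ be uniform on $[0,1]$, and let $Y$ be standard normal and independent of $X$. There is a partitioning algorithm with $a_n=n$, $t_n\le2$ and $v_n\equiv0$ for which $e_n(0)=1/4$ for every $n$. Its cells are the level sets of a point forecaster that converges uniformly to $\mathbb E(Y\mid X)$.*

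## 4 Related Work

The closest earlier arguments are those of Lugosi and Nobel [10] and Nobel [12] on data-dependent histograms. From [10] we take the idea of rewriting a sum of deviations over cells as the deviation of a union of cells. That paper then counts induced partitions and applies the VC inequality. The covering-number version of this approach [6, Chapter 13] underlies [13] and [7], and both versions remain in use in recent work [1, 16].

Elie-Dit-Cosaque and Maume-Deschamps [5] prove almost sure consistency of forest estimates of conditional distribution functions, under conditions that include leaves with at least on the order of $\sqrt n(\ln n)^\beta$ points, $\beta>1$. Bladt and Lemvig [2] give elementary proofs for honest trees, in which separate responses choose the cells and are averaged in them.

The ingredients of our box argument are classical. Conditioning on the few sample points that specify a set is the sample compression argument of Littlestone and Warmuth [9]; see also [4, Chapter 4]. The tightest enclosing rectangle is a standard example in learning theory [3]. A tree with arbitrary thresholds need not be determined by a few sample points, so compression does not apply to it directly. Our observation is that only a one-sided deviation is required, and that this deviation can only grow when we pass to bounding boxes.

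For condition 2b we use the symmetrization of Vapnik and Chervonenkis [15], rerunning the algorithm on swapped samples as in [14]. We write that step out in full and claim no novelty for it. For condition 2c we use the standard volume estimate for porous sets.

## 5 Conclusion

Under Assumption 2.1, a generalized tree is mean square consistent exactly when its within-cell variance vanishes. For axis-parallel cells, this follows from two identities and a union bound. We have not optimized the rate in (1). As in [7], showing that a particular algorithm satisfies $v_n\to0$ is a separate task.

## A Proofs

### A.1 Proof of the Main Theorem (Theorem 1)

Put $m=a_n$ and $D=d+1$, and let $Z_1,\dots,Z_m\in\mathbb R^D$ be the pairs in the subsample. They are IID with law $\nu$, because $\theta$ is independent of the data. Let $\nu_m$ be their empirical measure, and call $\Delta(S):=\nu_m(S)-\nu(S)$ the *excess* of a set $S$.

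We use Hoeffding's inequality [8]: a sum of at most $m$ independent centered variables, each ranging over an interval of length $b$, exceeds $m\varepsilon>0$ with probability at most $e^{-2m\varepsilon^2/b^2}$.

**Lemma 1.** *Let $m\ge3$ and $\varepsilon_k:=\sqrt{2Dk\ln(m)/m}$. With probability at least $1-1/m$, for every $k\ge1$, every union $S$ of $k$ boxes in $\mathbb R^D$ satisfies $\Delta(S)\le2\varepsilon_k$.*

*Proof.* A tuple $J=(l_{j,p},u_{j,p})_{j\le k,\,p\le D}$ of $2Dk$ indices from $\{1,\dots,m\}$ specifies the set

$$S_J:=\bigcup_{j\le k}\ \prod_{p\le D}\big[Z^{(p)}_{l_{j,p}},\,Z^{(p)}_{u_{j,p}}\big],$$

where $^{(p)}$ marks a coordinate and a reversed interval is empty.

It suffices to treat these sets. Indeed, if $S$ contains no sample point, then $\Delta(S)\le0$. Otherwise, replace each of its boxes that contains sample points by the smallest closed box containing those points. Replace each remaining box by a copy of one of the new boxes. The result is a set $S_J\subseteq S$ containing the same sample points as $S$, so $\Delta(S)\le\Delta(S_J)$.

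Fix $J$ and condition on the points it names. This fixes $S_J$, and the other points remain IID with law $\nu$. In the sum

$$m\Delta(S_J)=\sum_{i=1}^m\big(I_{Z_i\in S_J}-\nu(S_J)\big),$$

the named points contribute at most $2Dk\le m\varepsilon_k^2$. By Hoeffding's inequality, the others contribute at most $m\varepsilon_k$, except with probability $e^{-2m\varepsilon_k^2}=m^{-4Dk}$.

There are $m^{2Dk}$ tuples for each $k$. Hence, except with probability $\sum_{k\ge1}m^{-2Dk}\le1/m$, we have $\Delta(S_J)\le\varepsilon_k+\varepsilon_k^2$ for all $k$ and $J$. Since also $\Delta(S_J)\le1$, this gives $\Delta(S_J)\le2\varepsilon_k$. □

Now fix $y$. The next two steps hold for any partition.

#### A.1.1 The approximation error equals the within-cell variance

On each cell, let $h$ be the $\mu$-average of $F_y$, with $h=0$ on null cells. Given the partition, $X$ falls in a cell $A$ with probability $\mu(A)$, and $F_y(X')$ then has variance $\mu(A)^{-1}\int_A(F_y-h)^2\,d\mu$. Therefore $v_n(y)=\mathbb E\int(F_y-h)^2\,d\mu$.

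On each cell, $F_y-h$ integrates to $0$ and $\hat\eta_1-h$ is constant. The two functions are thus orthogonal in $L^2(\mu)$, and

$$e_n(y)=v_n(y)+\mathbb E\int(\hat\eta_1-h)^2\,d\mu.\tag{2}$$

In particular, $e_n(y)\ge v_n(y)$.

#### A.1.2 The estimation error is at most twice the excess of one set

Split each cell $A$ into the *half-cells* $A^-:=A\times(-\infty,y]$ and $A^+:=A\times(y,\infty)$. Let $\hat q$ and $q$ be the values of $\hat\eta_1$ and $h$ on $A$. By their definitions, which include the cases of empty and null cells,

$$(1-\hat q)\,\nu_m(A^-)-\hat q\,\nu_m(A^+)=0,\qquad(1-\hat q)\,\nu(A^-)-\hat q\,\nu(A^+)=(q-\hat q)\,\mu(A).$$

Subtracting and using $0\le\hat q\le1$, we get

$$|\hat q-q|\,\mu(A)\le|\Delta(A^-)|+|\Delta(A^+)|.$$

The half-cells partition $\mathbb R^D$, so their excesses sum to $0$. The sum of the absolute values of the excesses is therefore $2\Delta(S_y)$, where $S_y$ is the union of the half-cells with positive excess. Since $|\hat\eta_1-h|\le1$, summing over the cells gives

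$$\int(\hat\eta_1-h)^2\,d\mu\le\int|\hat\eta_1-h|\,d\mu\le\min\{1,\,2\Delta(S_y)\}.\tag{3}$$

#### A.1.3 For boxes, the excess vanishes uniformly in $y$

Under 2a, the set $S_y$ is a union of at most $2t_n$ boxes. The event in Lemma 1 covers all unions of boxes at once, however they depend on the data. On that event,

$$2\Delta(S_y)\le4\varepsilon_{2t_n}=8\sqrt{Dt_n\ln(m)/m}.$$

Together with (2) and (3), this proves (1). The right side of (1) does not involve $y$, and it tends to $0$ by part 1 of Assumption 2.1 and bounded convergence. This completes the proof for boxes. □

### A.2 Proof of the Main Theorem for Other Cells

By (2) and (3), it remains to show that $\sup_y\mathbb E\Delta(S_y)\to0$ under 2b and under 2c.

#### A.2.1 The excess vanishes under the partition count

Fix $y$ and $\varepsilon>0$, take $m\ge4$, and put

$$k:=\left\lfloor\frac{\varepsilon^2m}{8(C+1)\ln m}\right\rfloor.$$

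Let $T=S_y$ if $t_n\le k$, and $T=\emptyset$ otherwise. Hold $\theta$ and the data outside the subsample fixed, and draw an independent copy $Z'_1,\dots,Z'_m$ of the subsample.

For $\sigma\in\{\pm1\}^m$, let $T_\sigma$ be the set obtained in place of $T$ after swapping $Z_i$ and $Z_i'$ whenever $\sigma_i=-1$. Define

$$w_\sigma:=\big(I_{Z_i\in T_\sigma}-I_{Z'_i\in T_\sigma}\big)_{i\le m}\in[-1,1]^m.$$

Swapping preserves the joint law, and $T$ is independent of the copy. So for every $\sigma$,

$$\mathbb E\langle\sigma,w_\sigma\rangle=\mathbb E\sum_i\big(I_{Z_i\in T}-I_{Z_i'\in T}\big)=m\,\mathbb E\Delta(T).$$

Now fix both samples. The intersection of $T_\sigma$ with either sample is determined by an induced partition with at most $k$ blocks, together with one of four choices of half-cells for each block. By 2b, the vectors $w_\sigma$ therefore take at most

$$(4^km^{Ck})^2\le m^{2(C+1)k}\le e^{m\varepsilon^2/4}$$

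distinct values.

For uniformly random $\sigma$ and each fixed such value $w$, Hoeffding's inequality gives $P(\langle\sigma,w\rangle>m\varepsilon)\le e^{-m\varepsilon^2/2}$. By a union bound, $\langle\sigma,w_\sigma\rangle\le m\varepsilon$ except with probability $e^{-m\varepsilon^2/4}$. Since $\langle\sigma,w_\sigma\rangle\le m$ always, averaging yields

$$\mathbb E\Delta(S_y)\le P(t_n>k)+\mathbb E\Delta(T)\le P(t_n>k)+\varepsilon+e^{-m\varepsilon^2/4}.$$

The right side does not involve $y$, and it tends to $\varepsilon$ by part 1 of Assumption 2.1. As $\varepsilon$ is arbitrary, the claim follows. □

#### A.2.2 The excess vanishes under the ball condition

We reduce this case to Lemma 1. Fix $\delta>0$ and a half-open cube $K$ with $\mu(K)\ge1-\delta$. Cut $K$ into equal half-open cubes of side at most $\varepsilon_0$, which form level $0$. Recursively cut every cube into $M^d$ equal children, where $M\ge3$ is odd and $M>4\sqrt d/c$.

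Call a cube *good* if it is $\mu$-null or lies in a single cell. Children of good cubes are good. We claim that, almost surely, every cube $Q$ has a good child.

Let $s$ be the side of $Q$. If the central child is null, it is good. Otherwise, by 2c and Fubini's theorem, it almost surely contains a point $x$ for which $B_{s/4}(x)\cap R_{x,n}$ contains a ball of radius $cs/4$. This ball lies in $Q$, because $s/(2M)+s/4<s/2$. The child containing the center of the ball has diameter $\sqrt d\,s/M<cs/4$, so it lies in the ball and is good. There are only countably many cubes, so the claim follows.

Consequently, the cubes at level $j$ that are not good have total volume at most $(1-M^{-d})^j\,\mathrm{Vol}(K)$. Since $X$ has a density, we can fix $j$, independently of $n$, so that every set of at most this volume has $\mu$-measure at most $\delta$. Let $N$ be the number of cubes at level $j$.

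Let $U$ be the union of $\mathbb R^d\setminus K$ and the level-$j$ cubes that meet more than one cell. Then $\mu(U)\le2\delta$ almost surely, so $S':=S_y\cup(U\times\mathbb R)$ satisfies $\Delta(S_y)\le\Delta(S')+2\delta$. Moreover, $S'$ is a union of at most $N+2d$ boxes: at most one over each level-$j$ cube, and $2d$ over the complement of $K$. Lemma 1 gives

$$\mathbb E\Delta(S_y)\le2\delta+2\varepsilon_{N+2d}+1/m.$$

The right side does not involve $y$ and tends to $2\delta$. As $\delta$ is arbitrary, the claim follows. □

### A.3 Proof of Proposition 2

Let $j(x)$ be the index of the training feature nearest to $x$, with ties going to the smallest index. Set $f_n(x)=1/n$ if $Y_{j(x)}>0$, and $f_n(x)=-1/n$ otherwise. Then $f_n$ converges uniformly to $0=\mathbb E(Y\mid X)$.

Take the nonempty level sets of $f_n$ as the cells, so that $t_n\le2$. Each $F_y$ is constant, so $v_n\equiv0$.

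Almost surely the $X_i$ are distinct, and each is then its own nearest neighbor. Every cell therefore contains training points, and their responses are either all positive or all nonpositive. At $y=0$, the estimate $\hat\eta_1$ thus takes only the values $0$ and $1$, while $F_0\equiv1/2$. Hence $e_n(0)=1/4$. □
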